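\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\title{\textbf{Sharp Rates for Sum-of-Squares Slice-Volume Maximization\\ and Acceleration using Denominators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the Sum-of-Squares hierarchy of Miller, Meroni, Tacchi and Velasco converges to the maximal slice-volume of a semialgebraic set. For irreducible constraints of degree at most $d$, the error at order $k$ is $O(k^{-1/d})$. This exponent is optimal for every $d\ge2$ and every dimension $n\ge2$, even when Stokes constraints are added. The barrier is removed by allowing a denominator that depends on the slicing hyperplane. The resulting hierarchy has the same maximal matrix size, and its error is $O(\log^3k/k)$ for every compact basic semialgebraic set, with no regularity assumption. This rate is optimal up to the logarithms on every nontrivial instance. All rates persist in a formulation with $2n$ variables in place of $n^2+n$.
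\end{abstract}

\section{Introduction}

Let $n\ge2$, and let $L\subset\R^n$ be a compact semialgebraic set inside the ball of radius $R$. We ask how quickly semidefinite programming solves the following problem.

\begin{prob}\label{prob:slice}
Compute the largest volume of a hyperplane section of $L$:
\[
P^*=\sup_{\theta\in S^{n-1},\ t\in[-R,R]}\mathrm{Vol}_{n-1}\bigl(L\cap\{\theta\cdot x=t\}\bigr).
\]
\end{prob}

Extremal sections are a classical topic of geometric tomography \cite{Gardner}. For polytopes of fixed dimension, Problem \ref{prob:slice} is solved exactly in \cite{BDM}. Central slices of starshaped sets are estimated through polynomial approximation of the radial function in \cite{MMV}. For general Basic Semialgebraic (BSA) sets, Miller, Meroni, Tacchi and Velasco \cite{MMTV} introduced a Sum-of-Squares (SOS) hierarchy of Semidefinite Programs (SDPs). It builds on the volume hierarchy of \cite{HLS} and is related to chance optimization \cite{JAL}. Their main result \cite[Theorem 4.2]{MMTV} is that its values $p_k^*$ decrease to $P^*$. They observe that Stokes constraints \cite{TLH} give much better values $p^*_{s,k}$ in experiments, and they leave the rate of convergence open.

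Rates are known for the volume of a single set. The $O(1/\log\log k)$ bound of \cite{KH} was improved in \cite{STL} to a power of $k$. That power deteriorates with the dimension and with a \L{}ojasiewicz exponent, and it improves under Stokes constraints. For sublevel sets of one positive quasi-homogeneous polynomial, Stokes identities give $O(1/k)$ and exponential rates \cite{HL}. Optimal degree bounds for Putinar's Positivstellensatz are announced in \cite{Opt}. These concern a fixed polynomial, whereas the polynomials to be certified here have growing degree. We know of no published rate for the slice-volume hierarchy. Its particular difficulty is that one certificate must cover all hyperplanes, including those that are tangent to $\partial L$ or contain a face.

With $d$ denoting the maximal degree of the constraints, we prove the following.
\begin{itemize}
\item The error $p_k^*-P^*$ is $O(k^{-1/d})$ if no nonlinear constraint has an affine factor, and $O(k^{-1/(d+1)})$ in all cases. It is $O(1/k)$ for strictly starshaped descriptions (Theorem \ref{thm:upper}).
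\item For all $n,d\ge2$, there is a set with irreducible constraints for which both $p_k^*-P^*$ and $p_{s,k}^*-P^*$ are $\Theta(k^{-1/d})$ (Theorem \ref{thm:lower}). Stokes constraints therefore do not improve the worst case.
\item A hierarchy with a denominator has error $O(\log^3k/k)$ for every compact BSA set (Theorem \ref{thm:rational}). Its error is $\Omega(1/k)$ whenever $P^*$ differs from its two trivial bounds (Proposition \ref{prop:universal}).
\item The same rates hold with $2n$ variables in every dimension (Proposition \ref{prop:house}). This count was reached in \cite{MMTV} for $n\in\{2,4,8\}$.
\end{itemize}

Section \ref{sec:prelim} recalls the hierarchy and collects tools. Section \ref{sec:upper} proves the upper bounds, and Section \ref{sec:stokes} proves the matching lower bound. Section \ref{sec:rational} introduces denominators. Section \ref{sec:reduce} reduces the number of variables, and Section \ref{sec:conc} lists the remaining gaps. Appendices \ref{app:geom} and \ref{app:power} prove a geometric estimate and an algebraic lemma.

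\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $B_R^n$ for the Euclidean ball of radius $R$, $I_S$ for the indicator function of $S$, and $\#S$ for cardinality. The Lebesgue measure of a subset $S$ of a line, of $\R^{n-1}$, or of a hyperplane is $|S|$. For $S\subset\R^n$, let $P(S)=\sup_H|H\cap S|$ over all hyperplanes $H$, so that $P^*=P(L)$. The norm $\norm{f}$ of a polynomial is the Euclidean norm of its coefficients. The letters $c,C$ denote positive constants that may change between occurrences and depend only on the description of $L$.

\subsection{Slice-Volume SOS Program}

The following assumption holds throughout.
\begin{itemize}
\item[A1] The set $L=\{x\mid g_i(x)\ge0,\ i\in1..N_c\}$ is nonempty. The $g_i$ are nonconstant of degree at most $d$, and one of them is $R^2-\norm{x}^2$. In particular $d\ge2$.
\end{itemize}
A hyperplane is encoded by $v=(\theta,t,Z)$, where $Q=[\theta,Z]$ is an orthogonal matrix. Its points are $\chi(v,y)=\theta t+Zy$ for $y\in\R^{n-1}$. Put $z=(v,y)\in\R^m$ with $m=n^2+n$, and $G_i=g_i\circ\chi$. The support sets are
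\begin{gather*}
\Omega_Z=\{v\mid Q^TQ=I,\ R^2-t^2\ge0\},\qquad
\Psi=\{z\mid v\in\Omega_Z,\ R^2-\norm{y}^2\ge0\},\\
\Psi_L=\{z\in\Psi\mid G_i(z)\ge0,\ i\in1..N_c\}.
\end{gather*}
For each of these sets, $\Sigma[\,\cdot\,]$ is the quadratic module of its description. Its elements are sums of an SOS polynomial, SOS multiples of the inequality constraints, and arbitrary multiples of the equality constraints. The subscript $\le2k$ bounds the degree of every term. Let $\Lambda_Rw(v)=\int_{B_R^{n-1}}w(v,y)\,dy$.

\begin{prob}[\cite{MMTV}]\label{prob:sos}
The value $p_k^*$ is the infimum of the $\gamma$ for which some polynomial $w(z)$ satisfies
\[
\gamma-\Lambda_Rw\in\Sigma[\Omega_Z]_{\le2k},\qquad w-1\in\Sigma[\Psi_L]_{\le2k},\qquad w\in\Sigma[\Psi]_{\le2k}.
\]
\end{prob}

Every such $w$ dominates $I_{\Psi_L}$ on $\Psi$, so $p_k^*\ge P^*$.

\subsection{Rules for SOS Certificates}

We write ``$f\preceq f'$ in $\mathcal K$'' when $f'-f$ belongs to the cone $\mathcal K$. Let $a=\sqrt{n+2R^2}$. Let $\T$ be the cone of polynomials $\sigma_0+\sigma_1(a^2-\norm{z}^2)$ with $\sigma_0,\sigma_1$ SOS, and let $\T_0$ be the same cone in the variables $v$. Summing constraints shows that $\T\subset\Sigma[\Psi]\subset\Sigma[\Psi_L]$ and $\T_0\subset\Sigma[\Omega_Z]$, with no increase in degree. We use four standard rules.
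\begin{itemize}
\item[S1] All these cones are closed under multiplication by SOS polynomials, and $\T,\T_0$ are closed under products. Degrees add. The truncated cones are finite-dimensional and convex, hence closed under integration.
\item[S2] (Markov--Luk\'acs.) A univariate polynomial of degree at most $2l$ that is nonnegative on $[-b,b]$ equals $\sigma_0+\sigma_1(b^2-s^2)$, with terms of degree at most $2l$. So a polynomial in one coordinate of $z$ (or $v$) that is nonnegative on $[-a,a]$ lies in $\T$ (or $\T_0$).
\item[S3] If $\deg f\le2l$, then $f\preceq C_l\norm{f}$ in $\T_{\le2l}$, and likewise for $\T_0$. This follows from $\pm2z^\beta z^{\beta'}\preceq z^{2\beta}+z^{2\beta'}$ and $z^{2\beta}\preceq a^{2|\beta|}$.
\item[S4] In the SOS cone, $(\sum_{j=1}^Nf_j)^r\preceq N^{r-1}\sum_jf_j^r$ when $r\ge2$ is a power of two, by Cauchy--Schwarz and repeated squaring. Also $z^{2\beta}\preceq\sum_lz_l^{2|\beta|}$, by Hurwitz's proof of the arithmetic-geometric mean inequality \cite{Hurwitz}.
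\end{itemize}

\subsection{Polynomial Kernels}

Kernels are an established tool for SOS convergence rates \cite{FF,LS}. We use one of Jackson type. For odd $l$, let $F_l(s)=T_l(s)/(ls)$, where $T_l$ is the Chebyshev polynomial. This is a polynomial of degree $l-1$, and $|T_l(\sin\phi)|=|\sin l\phi|$ gives
\begin{equation}\label{eq:F}
|F_l(s)|\le\min\bigl(1,1/(l|s|)\bigr)\ \text{ for }|s|\le1,\qquad |F_l(s)|\ge\tfrac12\ \text{ for }|s|\le1/l.
\end{equation}

\begin{lem}\label{lem:kernel}
For $h\in(0,1)$ and an integer $r\ge1$, there is a univariate square $K$ of degree at most $Cr/h$ with
\[
\int_{-a}^aK(s)\,ds\ge1-h^2,\qquad\int_{-3a}^{3a}K(s)(s/h)^{2j}\,ds\le1\quad(j\in0..r).
\]
\end{lem}
\begin{proof}
Let $l$ be the least odd integer above $18a/h$. By \eqref{eq:F},
\[
\int_{-1}^1F_l^{2r+2}\,ds\ge\frac2l\,4^{-r-1},\qquad\int_{-1}^1F_l^{2r+2}(ls)^{2r}\,ds\le\int_{-1}^1F_l^2\,ds\le\frac4l.
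\]
The second integral is thus at most $8\cdot4^r\le6^{2r}$ times the first. Take $K(s)$ proportional to $F_l(s/3a)^{2r+2}$, with mass one on $[-3a,3a]$. This gives the bound for $j=r$. The other bounds follow from the inequalities of Jensen and Chebyshev.
\end{proof}

For a vector argument, $K$ denotes the product of its values at the coordinates. We integrate over the cubes $\Cb_v=[-2a,2a]^{n^2+1}$ and $\Cb=[-2a,2a]^{n-1}$.

\section{Slice-Volume Convergence Rates}\label{sec:upper}

\subsection{Slices of Thickened Sets}

For a nonconstant real polynomial $f$ and a real point $x$, let $\rho_f(x)$ be the distance from $x$ to the union of the real set $\{f\ge0\}$ and the complex zero set of $f$. The function $\rho_f$ is $1$-Lipschitz. On bounded sets,
\begin{equation}\label{eq:rho}
c\,\rho_f(x)^{\deg f}\le\max(0,-f(x))\le C\rho_f(x).
\end{equation}
The right inequality is Lipschitz continuity of $f$. For the left one, factor $f$ along the line through $x$ in a fixed direction where the leading form of $f$ is nonzero.

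Define $L^\delta=\{x\in\R^n\mid\rho_{g_i}(x)\le\delta,\ i\in1..N_c\}$. A complex zero $\zeta$ of the ball constraint has $\norm{\mathrm{Re}\,\zeta}^2=R^2+\norm{\mathrm{Im}\,\zeta}^2$, so $L^\delta\subset B^n_{R+2\delta}$.

\begin{defn}
A number $\alpha\in(0,1]$ is a \textbf{slice exponent} if $P(L^\delta)\le P^*+C\delta^\alpha$ for all small $\delta>0$.
\end{defn}

We consider two optional assumptions.
\begin{itemize}
\item[A2] Each $g_i$ is affine or has no real factor of degree one.
\item[A3] There is an $x_0$ such that $\nabla g_i(x)\cdot(x_0-x)>0$ whenever $x\in L$ and $g_i(x)=0$.
\end{itemize}
Irreducible constraints satisfy A2. Assumption A3 is a strict form of starshapedness. It holds for concave constraints that are all positive at some point, and hence for full-dimensional polytopes.

\begin{prop}\label{prop:geom}
The number $1/(d+1)$ is always a slice exponent. The number $1/d$ is one under A2, and $1$ is one under A3.
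\end{prop}
\begin{proof}
The proof is in Appendix \ref{app:geom}.
\end{proof}

\subsection{Rate of the SOS Program}

\begin{thm}\label{thm:upper}
If $\alpha$ is a slice exponent, then $p_k^*-P^*=O(k^{-\alpha})$. The error is therefore $O(k^{-1/(d+1)})$ under A1 alone, $O(k^{-1/d})$ under A2, and $O(1/k)$ under A3.
\end{thm}
\begin{proof}
For small $h>0$, we build a feasible point of degree $O(1/h)$ with $\gamma=P^*+Ch^\alpha$.

\textbf{Sublevel sets.} Let $\mathcal G$ consist of the inequality constraints of $\Psi_L$ and the entries of $\pm(Q^TQ-I)$. Their degrees are at most $D=2d$. Put $\rho=\max_{G\in\mathcal G}\rho_G$. We claim that
\begin{equation}\label{eq:sub}
|\{y'\in\Cb\mid\rho(v',y')\le\delta\}|\le P^*+C_0\delta^\alpha\qquad(v'\in\Cb_v,\ \delta\ge0).
\end{equation}
It suffices to treat small $\delta>0$ for which the set is nonempty. Then \eqref{eq:rho} gives $\norm{Q'^TQ'-I}\le C\delta$ and $t'^2\le R^2+C\delta$. By polar decomposition, some $\bar v\in\Omega_Z$ lies within $C\delta$ of $v'$. The map $\chi$ is Lipschitz on bounded complex sets. It sends zeros of $G_i$ to zeros of $g_i$, and $\{G_i\ge0\}$ into $\{g_i\ge0\}$. Hence the isometry $\chi(\bar v,\cdot)$ maps the set in \eqref{eq:sub} into a slice of $L^{C\delta}$, which proves the claim.

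\textbf{A cut at constant volume.} For $z'=(v',y')\in\Cb_v\times\Cb$, let $N(z')$ be the measure of the set of $y''\in\Cb$ with $(\rho(v',y''),y_1'')\le(\rho(z'),y_1')$ in lexicographic order. The function $N$ is Borel. Ties have measure zero, so $N(v',\cdot)$ pushes Lebesgue measure on $\Cb$ forward to Lebesgue measure on $[0,|\Cb|]$. By \eqref{eq:sub}, $N\le P^*+C_0\rho^\alpha$.

Let $A=\{z'\mid N(z')\le P^*+C_0h^\alpha\}$, with sections $A_{v'}\subset\Cb$. Outside $A$ we have $\rho^\alpha\ge(N-P^*)/C_0>h^\alpha$. Therefore, for every $v'$,
\begin{equation}\label{eq:cut}
|A_{v'}|\le P^*+C_0h^\alpha,\qquad
\int_{\Cb\setminus A_{v'}}\frac{h^2\,dy'}{\rho(v',y')^2}\le C_0h^\alpha\int_1^\infty s^{-2/\alpha}\,ds\le C_0h^\alpha.
\end{equation}

\textbf{Local certificates.} Let $z'\notin A$, write $\rho=\rho(z')>h$, and choose $G\in\mathcal G$ with $\rho_G(z')=\rho$. Then $G(z')<0$, and $G$ has no zero in the open complex ball of radius $\rho$ about $z'$. Factoring along complex lines through $z'$ shows that $|G/G(z')|\le2^D$ on this ball. Cauchy's estimates give
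\[
1-\frac{G(z)}{G(z')}=\sum_{1\le|\beta|\le D}c_\beta(z-z')^\beta,\qquad|c_\beta|\le C\rho^{-|\beta|}\le C\,\frac h\rho\,h^{-|\beta|}.
\]
Put $\Delta(z)=\sum_l\sum_{j=1}^D(z_l/h)^{2j}$, and use the same notation for subvectors. By S4,
\[
1\preceq\Bigl(1+\frac{G(z)}{|G(z')|}\Bigr)^2\preceq C_1\frac{h^2}{\rho^2}\Delta(z-z')=:W_{z'}(z)\quad\text{in }\Sigma[\Psi_L]_{\le2D}.
\]
For $z'\in A$, put $W_{z'}=1$. Every $W_{z'}$ is SOS.

\textbf{Gluing.} Take $K$ from Lemma \ref{lem:kernel} with $r=D$, and define the SOS polynomial
\[
w(z)=mh^2+\int_{\Cb_v\times\Cb}K(z-z')W_{z'}(z)\,dz'.
\]
The polynomial $\int K(z-z')\,dz'$ is a product of $m$ univariate factors, each at least $1-h^2$ on $[-a,a]$. By S1 and S2 it is $\succeq(1-h^2)^m\ge1-mh^2$ in $\T$. Since $K$ is a square, $K(z-z')(W_{z'}-1)\in\Sigma[\Psi_L]$. It follows that $w-1\in\Sigma[\Psi_L]$.

Next, integrate in $y$ and then in $y'$. Lemma \ref{lem:kernel} and \eqref{eq:cut} give
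\[
\Lambda_Rw(v)=mh^2|B_R^{n-1}|+\int_{\Cb_v}K(v-v')\bigl[M_0(v')+M_1(v')\Delta(v-v')\bigr]\,dv',
\]
where $0\le M_0\le P^*+Ch^\alpha$ and $0\le M_1\le Ch^\alpha$. Replacing $M_0$ and $M_1$ by these upper bounds adds an SOS polynomial. By Lemma \ref{lem:kernel}, S1 and S2,
\[
\int_{\Cb_v}K(v-v')\,dv'\preceq1,\qquad\int_{\Cb_v}K(v-v')\Delta(v-v')\,dv'\preceq mD\quad\text{in }\T_0.
\]
Thus $\Lambda_Rw\preceq P^*+Ch^\alpha$ in $\Sigma[\Omega_Z]$. All certificates have degree $O(1/h)$, so we may take $h=C/k$.
\end{proof}

\begin{rem}
The simpler cut $A=\{\rho\le h\}$ does not give \eqref{eq:cut}. For a hyperplane that just misses a flat face of $L$, the integral would have order one. Cutting at constant volume spends the volume that this hyperplane leaves unused.
\end{rem}

\section{Stokes Constraints}\label{sec:stokes}

\subsection{Stokes Program}

The Stokes program of \cite{MMTV} adds a polynomial vector field $u$ to Problem \ref{prob:sos}. Its value satisfies $p_{s,k}^*\le p_k^*$, because $u=0$ is allowed. We use only that its feasible points satisfy $\deg w\le2k$ and
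\begin{equation}\label{eq:stokes}
\begin{aligned}
&\Lambda_Rw\le\gamma\ \text{ on }\Omega_Z,&\qquad&w\ge0\ \text{ on }\Psi,\\
&w\ge1+\nabla_y\cdot u\ \text{ on }\Psi_L,&&u\cdot\nabla_yG_i\le0\ \text{ on }\Psi_L\cap\{G_i=0\}.
\end{aligned}
\end{equation}
The sign-symmetry averaging in \cite{MMTV} replaces $u(z)$ by $(u(z)-u(-z))/2$, so it is covered by \eqref{eq:stokes}.

\begin{thm}\label{thm:lower}
For all $n,d\ge2$, there are a constant $c>0$ and a set $L$ satisfying A1, with irreducible constraints whose gradients do not vanish on their zero sets, that have the following property. If $w$ is a polynomial of degree at most $2k$, $k\ge1$, and \eqref{eq:stokes} holds for some $C^1$ field $u$, then $\gamma\ge P^*+ck^{-1/d}$. Consequently
\[
p_{s,k}^*-P^*=\Theta(k^{-1/d})\quad\text{and}\quad p_k^*-P^*=\Theta(k^{-1/d}).
\]
\end{thm}

The rest of this section proves the theorem. In our example, tilting the optimal hyperplane gains volume at one end and loses more in a cusp at the other end. For suitably small tilts, polynomials of degree $2k$ cannot detect the loss.

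\subsection{A Cusp Example}

Let $\phi(s)=s^{d-1}$ for even $d$, and $\phi(s)=s^{d-1}(1+s)$ for odd $d$. For $0<\nu\le1/4$, put $\psi(x_1)=\phi((x_1-1)/\nu)$. Then $\psi\le-1$ on $[0,1/2]$. The zeros of $\phi$ have multiplicity at most $d-1$, so
\begin{equation}\label{eq:psi}
|\{x_1\mid|\psi(x_1)|\le\delta\}|\le C_d\,\nu\,\delta^{1/(d-1)}\qquad(0\le\delta\le2^d).
\end{equation}
Write $x=(x_1,x',x_n)$, where $x'$ is absent if $n=2$. For $0<\lambda\le2^{-d}$, define
\[
L=\{x\mid x_1\in[0,2],\ x'\in[0,1]^{n-2},\ \lambda x_1^d\pm x_n\ge0,\ x_n-\lambda\psi(x_1)\ge0\}.
\]
The intervals are described by affine constraints, and we add the redundant ball constraint with $R=n+3$. These constraints have the properties stated in the theorem. Put
\[
Y(s,\tau)=\{x_1\in[0,2]\mid|sx_1-\tau|\le x_1^d,\ \psi(x_1)\le sx_1-\tau\},\qquad V=|Y(0,0)|.
\]
Note that $[0,1-\nu]\subset Y(0,0)\subset[0,1]$.

\begin{lem}\label{lem:opt}
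The parameters $\nu$ and $\lambda$ can be chosen so that $P^*=V$.
\end{lem}
\begin{proof}
Let $\mu=\min(1,|s|+|\tau|)>0$ and $\ell=\mu^{1/(d-1)}/7$. The maximum of $|sx_1-\tau|$ on $[0,\ell]$ is at least $\max(|\tau|,|s|\ell/2)\ge\mu\ell/3$. Hence $|sx_1-\tau|\ge\mu\ell/6>\ell^d$ on a subinterval of length $\ell/4$, which lies in $Y(0,0)\setminus Y(s,\tau)$. Points of $Y(s,\tau)\setminus Y(0,0)$ satisfy $0<\psi\le2^d\mu$. By \eqref{eq:psi}, we can fix $\nu$, depending only on $d$, so that their measure is at most $\ell/8$. Then $|Y(s,\tau)|\le V-\mu/56$.

A hyperplane not parallel to the $x_n$-axis has the form $x_n=\lambda(sx_1-\tau(x'))$ with $\tau$ affine. Let $\Gamma=\norm{(s,\nabla\tau)}$. The projection of its slice onto $\{x_n=0\}$ has volume
\[
\int_{[0,1]^{n-2}}|Y(s,\tau(x'))|\,dx'\le V-c\min(1,\Gamma),
\]
because $|s|+|\tau(x')|\ge c\Gamma$ on half of the cube. This volume is also at most $C/\Gamma$, because $|sx_1-\tau(x')|\le2^d$ on the slice. Here $c$ and $C$ do not depend on $\lambda$. The surface element is at most $1+\lambda\Gamma$, so the slice has volume at most $V-c\min(1,\Gamma)+\lambda\min(\Gamma,C)$. This is at most $V$ for small $\lambda$. Slices parallel to the $x_n$-axis have volume at most $C\lambda$, and the slice $x_n=0$ has volume $V$.
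\end{proof}

\subsection{Lower Bound}

\begin{lem}\label{lem:bern}
Suppose $\deg\Phi\le2k$ and $|\Phi(\tau)|\le M|\tau|$ for $1/(10k)\le|\tau|\le1$. Then $|\Phi'(\tau)|\le22M$ for $|\tau|\le1/(10k)$.
\end{lem}
\begin{proof}
Let $F=F_{2k+1}$ and $B=\max_{[-1,1]}|F\Phi|$. By \eqref{eq:F}, $|F\Phi|\le M/(2k)$ for $1/(10k)\le|\tau|\le1$. On the central interval, Bernstein's inequality gives $|(F\Phi)'|\le5kB$ and $|F'|\le3k$. Thus $B\le M/(2k)+B/2$, that is, $B\le M/k$. Since $|F|\ge1/2$ on that interval, the quotient rule gives $|\Phi'|\le10M+12M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\nu,\lambda$ as in Lemma \ref{lem:opt}. We may assume $\gamma\le V+k^{-1/d}$. Put $\varrho=c_0k^{-1/d}$ and $s=\varrho^{d-1}$, where $c_0\le1/5$ will be chosen last. Then $2\varrho^d<1/(10k)$. No constant below depends on $k$ or $c_0$.

Write $Y_\tau=Y(s,\tau)$, and fix one frame $[\theta,Z]$ for the parallel hyperplanes $x_n=\lambda(sx_1-\tau)$. Through $t=\theta\cdot x$ and $y=Z^Tx$, the function $w$ becomes a polynomial of degree at most $2k$ in $(\tau,x_1,x')$. For $J\subset[0,2]$, define
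\[
\Phi_J(\tau)=\int_{J\times[0,1]^{n-2}}w\,dx_1\,dx'.
\]
For $|\tau|\le1$, this is nonnegative and additive in $J$, and $\Phi_{[0,2]}(\tau)\le\gamma$.

\textbf{Components of a slice.} Let $J$ be a component of $Y_\tau$ such that each endpoint is a simple zero of some constraint, viewed as a polynomial in $x_1$. The corresponding part of the slice is a box. On each of its faces, some active $\nabla_yG_i$ is a nonzero inward normal. By \eqref{eq:stokes}, the outward flux of $u$ is nonnegative, so the divergence theorem gives
\begin{equation}\label{eq:comp}
\Phi_J(\tau)\ge|J|.
\end{equation}
For all but finitely many $\tau$, every zero of these polynomials is simple. Summing over components, and using dominated convergence at the exceptional values, we obtain
\begin{equation}\label{eq:all}
\Phi_{Y_\tau}(\tau)\ge|Y_\tau|\qquad(|\tau|\le1).
\end{equation}

\textbf{Slow variation in the cusp.} Let $J\subset[0,\varrho]$ and $1/(10k)\le|\tau|\le1$. On $J$ we have $|sx_1-\tau|>\varrho^d$, so $J\cap Y_\tau=\varnothing$. A point of $Y(0,0)\setminus Y_\tau$ satisfies $x_1^d<sx_1+|\tau|$ or $|\psi(x_1)|\le|\tau|$. Hence $|Y_\tau|\ge V-C|\tau|^{1/d}$, and \eqref{eq:all} gives
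\[
0\le\Phi_J(\tau)\le\gamma-|Y_\tau|\le C|\tau|^{1/d}\le Ck^{1-1/d}|\tau|.
\]
By Lemma \ref{lem:bern},
\begin{equation}\label{eq:slow}
|\Phi_J(\tau)-\Phi_J(\tau')|\le Ck^{1-1/d}\varrho^d=Cc_0^{d-1}\varrho\qquad(\tau,\tau'\in[0,2\varrho^d]).
\end{equation}

\textbf{Filling the cusp.} With $x_1=\varrho b$, the condition $|sx_1-\tau|\le x_1^d$ reads
\[
b-b^d\le\tau/\varrho^d\le b+b^d.
\]
The function $b-b^d$ attains its maximum over $b\ge0$ at $b_*=d^{-1/(d-1)}<1$. Fix $b_0\in(0,b_*)$ with $b_0+b_0^d>b_*-b_*^d$. Define $b_j>0$ and $\tau_j$ by
\[
b_j+b_j^d=b_{j-1}-b_{j-1}^d\quad(j\ge1),\qquad\tau_j=\varrho^d(b_j+b_j^d)\in[0,2\varrho^d]\quad(j\ge0).
\]
The sequence $b_j$ depends only on $d$ and decreases to $0$. For $j\ge1$, the interval $J_j=[\varrho b_j,\varrho b_{j-1}]$ is a component of $Y_{\tau_j}$ whose endpoints are simple zeros. By \eqref{eq:comp} and \eqref{eq:slow},
\[
\Phi_{J_j}(\tau_0)\ge|J_j|-Cc_0^{d-1}\varrho.
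\]

For $\tau=\tau_0$, the cusp condition is exactly $x_1\ge\varrho b_0$. The condition $\psi\le sx_1-\tau_0$ holds on all of $Y(0,0)$: for $x_1\le2\varrho$ we have $\psi\le-1$, and for $x_1\ge2\varrho$ its right side is nonnegative. It also holds on $(1,1+\nu\varrho/4]$, where $\psi\le2(\varrho/4)^{d-1}\le s/2\le sx_1-\tau_0$. Therefore $|Y_{\tau_0}|\ge V-\varrho b_0+\nu\varrho/4$.

The sets $Y_{\tau_0},J_1,\dots,J_N$ overlap only at endpoints. Adding their contributions at $\tau_0$ gives
\[
\gamma\ge V+\varrho\bigl(\nu/4-b_N-NCc_0^{d-1}\bigr).
\]
Choose $N$ with $b_N\le\nu/16$, and then $c_0$ with $NCc_0^{d-1}\le\nu/16$. This yields $\gamma\ge P^*+(\nu c_0/8)k^{-1/d}$. The matching upper bounds follow from Theorem \ref{thm:upper}, since A2 holds.
\end{proof}

\section{Rational Slice-Volume Programs}\label{sec:rational}

\subsection{Rational SOS Program}

The obstruction in Section \ref{sec:stokes} is Bernstein's inequality in the offset of the hyperplane. Rational functions are not subject to it. Moreover, a denominator that depends only on $v$ commutes with $\Lambda_R$, so no new integrals are needed.

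\begin{prob}\label{prob:rational}
The value $p_{q,k}^*$ is the infimum of the $\gamma$ for which some polynomials $q(v)$ and $w(z)$ satisfy
\begin{align*}
q-1&\in\Sigma[\Omega_Z]_{\le2k},&\gamma q-\Lambda_Rw&\in\Sigma[\Omega_Z]_{\le2k},\\
w-q&\in\Sigma[\Psi_L]_{\le2k},&w&\in\Sigma[\Psi]_{\le2k}.
\end{align*}
\end{prob}

The quotient $w/q$ dominates $I_{\Psi_L}$ on $\Psi$, and $q=1$ is allowed. Hence $P^*\le p_{q,k}^*\le p_k^*$. For fixed $\gamma$, this is an SDP with the same maximal matrix size as Problem \ref{prob:sos}. Feasibility is monotone in $\gamma$, so the value can be found by bisection.

\begin{thm}\label{thm:rational}
Under A1 alone, $p_{q,k}^*-P^*=O(\log^3k/k)$.
\end{thm}

The proof sorts hyperplanes by the approximate values of the constraints at sample points. It combines geometrically spaced nodes, as in Newman's approximation of $|x|$ \cite{Newman}, with Shepard's weights \cite{Shepard}. Inferring most signs from a small sample is an idea familiar from active learning \cite{KLMZ}. We use the $\epsilon$-net theorem \cite{HW} in the following form \cite[Chapter 10]{Mat}. Consider the subsets of $\Cb$ defined by Boolean combinations of boundedly many polynomial inequalities of bounded degree. Some set of $O(\epsilon^{-1}\log\epsilon^{-1})$ points of $\Cb$ meets each such subset of measure greater than $\epsilon$.

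We also need a lemma that turns pointwise inequalities into certificates. It costs a logarithm in the degree. Logarithmic costs for degenerate constraints also appear in \cite{Opt}, whose results we do not use.

\begin{lem}\label{lem:power}
Let $X_i=\{z\in\R^m\mid Q^TQ=I,\ G_i(z)\ge0\}$. If $\deg E\le4d$ and $E\ge2$ on $X_i$, then
\[
(2+\norm{E})^CE^r-1\in\Sigma[\Psi_L]_{\le Cr}
\]
for every even $r\ge2$. The constant $C$ is independent of $E$ and $r$.
\end{lem}
\begin{proof}
The proof is in Appendix \ref{app:power}.
\end{proof}

\subsection{Construction of the Certificate}

\begin{proof}[Proof of Theorem \ref{thm:rational}]
Multiplying the $g_i$ by positive constants does not change the cones. By S3, we may therefore assume that $1-G_i(\cdot,y')^2\in(\T_0)_{\le4d}$ for all $y'\in\Cb$. Let $D_0$ be the dimension of $\R[v]_{\le2d}$. For small $\epsilon>0$, set
\[
C_2=2D_0(D_0+n),\qquad\kappa=(2C_2)^{-1/2},\qquad h=\kappa\epsilon,\qquad\eta=\epsilon^{d(d+1)}.
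\]
Let $r$ be a power of two of order $\log(1/\epsilon)$, to be fixed below. Let $\mathcal N\subset\Cb$ be an $\epsilon$-net as above, for a complexity bound that depends only on $n$ and $d$ and covers the sets \eqref{eq:bad}.

\textbf{The denominator.} Let $\mathcal B$ be the set of $b\in[-1,1]$ such that $|b|+\eta=\eta(1+\kappa/2)^j$ for some integer $j\ge0$. Then $\#\mathcal B=O(\log(1/\epsilon))$. Put $\xi_b(s)=2(s-b)/(|b|+\eta)$. Every $s\in[-1,1]$ satisfies $|\xi_b(s)|\le\kappa$ for some $b\in\mathcal B$. Also,
\begin{equation}\label{eq:sign}
s\ge0,\quad|\xi_b(s)|<1,\quad|\xi_b(s')|<1\quad\Longrightarrow\quad s'>-2\eta,
\end{equation}
because the first two conditions force $b>-\eta$.

Define the squares $\omega_b=\prod_{b'\ne b}(\xi_{b'}/\kappa)^{2r}$ and their sum $\omega$. On $[-1,1]$,
\begin{equation}\label{eq:shepard}
\sum_b\omega_b\,(\xi_b/\kappa)^{2r}=\#\mathcal B\prod_b(\xi_b/\kappa)^{2r}\le\#\mathcal B\cdot\omega,
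\end{equation}
since one factor of the product is at most $1$. The polynomial $\omega$ is positive on $\R$. We multiply all $\omega_b$ by a common constant so that $\omega\ge1$ on $\R$. This preserves the inequality between the outer terms of \eqref{eq:shepard}.

Let $\mathcal I=(1..N_c)\times\mathcal N$. For $\iota=(i,y'')\in\mathcal I$, put $s_\iota(v)=G_i(v,y'')$. For each pattern $\mathbf b\in\mathcal B^{\mathcal I}$, define
\[
f_{\mathbf b,\iota}=\xi_{b_\iota}(s_\iota),\qquad\sigma_{\mathbf b}=\prod_\iota\omega_{b_\iota}(s_\iota),\qquad\text{and let}\quad q=\sum_{\mathbf b}\sigma_{\mathbf b}=\prod_\iota\omega(s_\iota).
\]
Each $\sigma_{\mathbf b}$ is a square, and $q-1$ is SOS. Apply S2 to \eqref{eq:shepard}, substitute $s_\iota$, multiply by the other factors of $q$, and sum over $\iota$. This gives
\begin{equation}\label{eq:penalty}
\sum_{\mathbf b}\sigma_{\mathbf b}\sum_\iota(f_{\mathbf b,\iota}/\kappa)^{2r}\preceq\#\mathcal I\,\#\mathcal B\;q\quad\text{in }\T_0,
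\end{equation}
in degree $O(r\,\#\mathcal I\,\#\mathcal B)$.

\textbf{One set for each pattern.} Fix $\mathbf b$ and write $f_\iota=f_{\mathbf b,\iota}\in\R[v]_{\le2d}$. Among these polynomials, choose a basis $(f_\iota)_{\iota\in\mathcal I_0}$ of their span with maximal absolute determinant (a barycentric spanner \cite{AK}). By Cramer's rule, every $f_\iota$ has coordinates in $[-1,1]$ in this basis. Thus $e=D_0\sum_{\iota\in\mathcal I_0}f_\iota^2$ satisfies $f_\iota^2\le e$ for all $\iota\in\mathcal I$. Define
\begin{gather*}
\mathcal P=\{v\mid Q^TQ=I,\ e(v)<1\},\qquad S_i=\{y\in\R^{n-1}\mid\exists v\in\mathcal P:\ G_i(v,y)\ge0\},\\
A_{\mathbf b}=\Cb\cap\bigcap_i\bigl(S_i+[-\epsilon,\epsilon]^{n-1}\bigr).
\end{gather*}
We claim that
\begin{equation}\label{eq:Ab}
|A_{\mathbf b}|\le P^*+C\epsilon.
\end{equation}
If $\mathcal P$ is empty, so is $A_{\mathbf b}$. Otherwise fix $v'\in\mathcal P$. Since $e$ is a single polynomial of degree at most $4d$, quantifier elimination bounds the complexity of $S_i$ and of
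\begin{equation}\label{eq:bad}
\Cb\cap S_i\cap\{y\mid G_i(v',y)<-2\eta\}
\end{equation}
in terms of $n$ and $d$ alone. By \eqref{eq:sign}, the set \eqref{eq:bad} contains no point of $\mathcal N$, so its measure is at most $\epsilon$.

Thickening $S_i$ by $[-\epsilon,\epsilon]^{n-1}$ adds measure at most $C\epsilon$ inside $\Cb$. To see this, thicken one coordinate at a time; each intermediate set meets every line in boundedly many intervals. Hence, apart from a set of measure $C\epsilon$, the isometry $\chi(v',\cdot)$ maps $A_{\mathbf b}$ into a slice of $\{x\mid g_i(x)\ge-2\eta\ \forall i\}$. By \eqref{eq:rho}, this last set lies in $L^{C\eta^{1/d}}$. Proposition \ref{prop:geom} and the choice of $\eta$ now give \eqref{eq:Ab}.

\textbf{Local certificates.} Let $y'\in\Cb\setminus A_{\mathbf b}$, and choose $i$ with $y'\notin S_i+[-\epsilon,\epsilon]^{n-1}$. Then
\[
E(z)=2e(v)+2\norm{y-y'}^2/\epsilon^2
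\]
is at least $2$ on $X_i$, and $\norm{E}\le C\eta^{-2}$. By Lemma \ref{lem:power} and S4, there is a constant $C_3$ such that
\[
1\preceq\epsilon^{-C_3}E^r\preceq\epsilon^{-C_3}(C_2\kappa^2)^r\,\Xi_{\mathbf b,y'}\quad\text{in }\Sigma[\Psi_L]_{\le Cr},
\]
where
\[
\Xi_{\mathbf b,y'}=\sum_{\iota\in\mathcal I}(f_{\mathbf b,\iota}/\kappa)^{2r}+\sum_l\bigl((y_l-y_l')/h\bigr)^{2r}.
\]
We have $C_2\kappa^2=1/2$. Let $r$ be the least power of two with $2^{-r}\le\epsilon^{C_3+3}$. Then, for every $y'\in\Cb$, the SOS polynomial $W_{\mathbf b,y'}=I_{A_{\mathbf b}}(y')+\epsilon^3\,\Xi_{\mathbf b,y'}$ satisfies $W_{\mathbf b,y'}-1\in\Sigma[\Psi_L]_{\le Cr}$.

\textbf{Gluing.} Take $K$ from Lemma \ref{lem:kernel} with these $h$ and $r$, and define the SOS polynomial
\[
w=\sum_{\mathbf b}\sigma_{\mathbf b}\Bigl(nh^2+\int_\Cb K(y-y')W_{\mathbf b,y'}\,dy'\Bigr).
\]
As in the proof of Theorem \ref{thm:upper}, each bracket is $\succeq1$ in $\Sigma[\Psi_L]$. Thus $w-q\in\Sigma[\Psi_L]$. Lemma \ref{lem:kernel}, followed by \eqref{eq:Ab} and \eqref{eq:penalty}, gives in $\T_0$
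\[
\Lambda_Rw\preceq\sum_{\mathbf b}\sigma_{\mathbf b}\Bigl(|A_{\mathbf b}|+C\epsilon^2+\epsilon^3|\Cb|\sum_\iota(f_{\mathbf b,\iota}/\kappa)^{2r}\Bigr)\preceq\bigl(P^*+C\epsilon+C\epsilon^3\,\#\mathcal I\,\#\mathcal B\bigr)q.
\]
Since $\#\mathcal I\,\#\mathcal B=O(\epsilon^{-1}\log^2(1/\epsilon))$, the value $\gamma=P^*+C\epsilon$ is feasible. All certificates have degree $O(r\,\#\mathcal I\,\#\mathcal B+r/h)=O(\epsilon^{-1}\log^3(1/\epsilon))$. Taking $\epsilon=C\log^3k/k$ completes the proof.
\end{proof}

\subsection{Optimality}

\begin{prop}\label{prop:universal}
If $0<P^*<|B_R^{n-1}|$, then $p_k^*\ge p_{q,k}^*\ge P^*+c/k$.
\end{prop}
\begin{proof}
The slice-volume is upper semicontinuous on $\Omega_Z$ by Fatou's lemma. So some $v$ gives a slice $Y=\{y\mid\chi(v,y)\in L\}\subset B_R^{n-1}$ with $|Y|=P^*$. For a feasible point of Problem \ref{prob:rational}, the polynomial $f=w(v,\cdot)/q(v)$ has degree at most $2k$ and dominates $I_Y$ on $B_R^{n-1}$. Moreover $\int_{B_R^{n-1}}(f-I_Y)\le\gamma-P^*$.

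Both $Y$ and its complement in the ball have interior points. Consider the lines parallel and close to a line through one interior point of each. Every such line meets $Y$ in finitely many intervals. It therefore contains a segment in the ball with one open half inside $Y$ and the other outside. For some $\ell>0$, a family of these lines of positive measure admits such a segment of length $2\ell$. (If $n=2$, there is just one line.)

Let $U_{2k+1}$ be the Chebyshev polynomial of the second kind. Its sign is orthogonal on $[-1,1]$ to all polynomials of degree at most $2k$ \cite[Chapter 3]{DL}. Summing between its zeros gives $|\int_0^1\mathrm{sgn}\,U_{2k+1}|=\tan(\pi/(4k+4))$. Hence $\int|f-I_Y|\ge\ell\tan(\pi/(4k+4))$ on each segment, and Fubini's theorem finishes the proof.
\end{proof}

For these sets, Theorem \ref{thm:rational} is sharp up to the logarithms. If A3 also holds, both hierarchies have error $\Theta(1/k)$.

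\section{Reduction of Computational Complexity}\label{sec:reduce}

The frame $Z$ is eliminated in \cite{MMTV} by writing it as a polynomial in $\theta$, which requires $S^{n-1}$ to be parallelizable. It is enough, however, to have a polynomial family of frames whose first columns cover the sphere. Householder reflections provide one:
\begin{equation}\label{eq:house}
[\theta,Z]=I-2bb^T,\qquad\norm{b}^2=1.
\end{equation}

\begin{prop}\label{prop:house}
Rewrite the programs above in the $2n$ variables $(b,t,y)$, using \eqref{eq:house} and replacing $Q^TQ=I$ by $\norm{b}^2=1$. Then Problems \ref{prob:sos} and \ref{prob:rational} still give upper bounds on $P^*$. Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:rational} and Proposition \ref{prop:universal} remain true.
\end{prop}
\begin{proof}
Every unit vector $\theta$ occurs in \eqref{eq:house}: take $b=(e_1-\theta)/\norm{e_1-\theta}$, or $b=e_2$ if $\theta=e_1$. The substitution commutes with $\Lambda_R$ and at most doubles degrees. It sends $Q^TQ-I$ to $4(\norm{b}^2-1)bb^T$. So it maps feasible points of Problems \ref{prob:sos} and \ref{prob:rational} at order $k$ to feasible points at order $2k$, which transfers the upper bounds. The proofs of the lower bounds fix $\theta$ and an arbitrary frame, so they apply with $b$ fixed.
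\end{proof}

For every compact BSA set, accuracy $\epsilon$ is therefore reached by $O(\log(1/\epsilon))$ SDP feasibility problems with Gram matrices of size $O(\epsilon^{-2n}\log^{6n}(1/\epsilon))$. The exponents do not depend on $d$. On the set of Theorem \ref{thm:lower}, the programs without denominators need order $k=\Theta(\epsilon^{-d})$.

\section{Conclusion}\label{sec:conc}

For irreducible constraints of degree at most $d$, the slice-volume hierarchy has worst-case error of order $k^{-1/d}$, with or without Stokes constraints. A denominator in the hyperplane variables lowers the error to $O(\log^3k/k)$ for every compact BSA set.

Two gaps remain. When a nonlinear constraint has an affine factor, we only locate the worst-case exponent of Problem \ref{prob:sos} in $[1/(d+1),1/d]$. We also do not know whether the logarithms in Theorem \ref{thm:rational} are necessary. Our constants are not explicit, and the numerical behavior of Problem \ref{prob:rational} at low order has not been tested.

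\appendix

\section{Slice Exponents}\label{app:geom}

This appendix proves Proposition \ref{prop:geom}. Let $\delta$ be small and $B=B^n_{R+3}$. Only hyperplanes $H$ that meet $B^n_{R+2}$ matter, and for these $H\cap B$ is a ball of radius at least one. Put $s_f(H)=\max_{H\cap B}|f|$. For $1\le\deg f\le d$ and $s_f(H)>0$, the multivariate Remez inequality \cite{BG} gives
\begin{equation}\label{eq:remez}
|H\cap B\cap\{|f|\le\delta\}|\le C\bigl(\delta/s_f(H)\bigr)^{1/\deg f}.
\end{equation}
If $f$ has no real factor of degree one, it vanishes identically on no hyperplane. Then $s_f(H)\ge c$ by compactness, so the right side of \eqref{eq:remez} is at most $C\delta^{1/d}$, uniformly in $H$.

If $f$ is affine, let $H_f=\{f=0\}$. When $s_f(H)$ is small, orthogonal projection onto $H_f$ moves points of $H\cap B$ by at most $Cs_f(H)$. It divides volumes in $H$ by at most $1+Cs_f(H)^2$.

\subsection{General Descriptions}

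If $x\in L^\delta\setminus L$, then some $g_i$ is negative at $x$ and has a complex zero within distance $\delta$. So some real irreducible factor $f$ of $g_i$ satisfies $0<|f(x)|\le C\delta$. By \eqref{eq:remez},
\begin{equation}\label{eq:factors}
|H\cap L^\delta|\le P^*+C\delta^{1/d}+C\sum_f\delta/s_f(H),
\end{equation}
where the sum runs over the affine factors that do not vanish identically on $H$. For the finitely many hyperplanes $H_f$, this yields
\begin{equation}\label{eq:flat}
|H_f\cap L^\delta|\le P^*+C\delta^{1/d}.
\end{equation}
Let $s=\delta^{d/(d+1)}$. If $s_f(H)\ge s$ for all affine factors $f$, then \eqref{eq:factors} gives the bound $P^*+C\delta^{1/(d+1)}$. Otherwise, projection maps $H\cap L^\delta$ into $H_f\cap L^{Cs}$ for some $f$. Then \eqref{eq:flat} gives
\[
|H\cap L^\delta|\le(1+Cs^2)(P^*+Cs^{1/d})\le P^*+C\delta^{1/(d+1)}.
\]

\subsection{Descriptions Satisfying A2}

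By \eqref{eq:rho}, every $g_i$ is at least $-C\delta$ on $L^\delta$. Let $\Pi\supset L$ be the polyhedron defined by the affine constraints, with $\Pi=\R^n$ if there are none.

Suppose that $\Pi$ has an interior point $x_0$. For a large constant $C'$, the homothety
\begin{equation}\label{eq:homothety}
x\mapsto x+C'\delta(x_0-x)
\end{equation}
maps $L^\delta$ into $\Pi\cap\{x\mid g_i(x)\ge-C\delta\ \forall i\}$. Slices of this set have volume at most $P^*+C\delta^{1/d}$, by \eqref{eq:remez} applied to the nonaffine $g_i$. The homothety changes slice-volumes by a factor $1+O(\delta)$, so $1/d$ is a slice exponent.

If $\Pi$ has no interior point, some affine constraint $f$ vanishes on $\Pi$. By Farkas' lemma, $-f$ is a nonnegative combination of the affine constraints. Hence $|f|\le C\delta$ on $L^\delta$. If $s_f(H)\ge\sqrt\delta$, then \eqref{eq:remez} gives $|H\cap L^\delta|\le C\sqrt\delta\le C\delta^{1/d}$. Otherwise, projection maps $H\cap L^\delta$ into $H_f\cap L^{C\delta}$, and \eqref{eq:flat} gives the bound $(1+C\delta)(P^*+C\delta^{1/d})$.

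\subsection{Descriptions Satisfying A3}

By compactness, there is a $\delta_0>0$ such that $\nabla g_i(x)\cdot(x_0-x)\ge\delta_0$ whenever $x\in L^{\delta_0}$ and $g_i(x)\le\delta_0$. Let $x\in L^\delta$. If $g_i(x)\le\delta_0$, the value of $g_i$ at the image \eqref{eq:homothety} is at least $-C\delta+C'\delta_0\delta-O(\delta^2)$. Otherwise it is at least $\delta_0-O(\delta)$. For large $C'$ and small $\delta$, the homothety therefore maps $L^\delta$ into $L$. Thus $P(L^\delta)\le(1+C\delta)P^*$. \qed

\section{Certificates for Powers}\label{app:power}

This appendix proves Lemma \ref{lem:power}. Let $\mathcal E$ be the closed semialgebraic set of polynomials $E$ of degree at most $4d$ with $E\ge2$ on $X_i$. For $E\in\mathcal E$, the system $Q^TQ=I$, $G_i\ge0$, $1-E\ge0$ has no real solution. The Krivine--Stengle Positivstellensatz \cite[Section 4.4]{BCR} gives SOS polynomials $\sigma_0,\dots,\sigma_3$ such that
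\[
1+\sigma_2+\sigma_3G_i+(\sigma_0+\sigma_1G_i)(1-E)
\]
lies in the ideal generated by the entries of $Q^TQ-I$. All degrees in this identity can be bounded in terms of $n$ and $d$ \cite{LPR}. Hence there is an even constant $D_1$ such that every $E\in\mathcal E$ admits a polynomial $\sigma=\sigma_0+\sigma_1G_i$, with terms of degree at most $D_1$, for which
\begin{equation}\label{eq:stengle}
\sigma(E-1)-1\in\Sigma[\Psi_L]_{\le D_1+4d}.
\end{equation}

Let $\mu(E)$ be the infimum of $\norm{\sigma}$ over these $\sigma$. The function $\mu$ is semialgebraic by the Tarski--Seidenberg theorem. It is also locally bounded. Indeed, if $\sigma$ satisfies \eqref{eq:stengle} for $E$, then $2\sigma$ does so for all $E'$ near $E$, by S3 and the identity
\[
2\sigma(E'-1)-1=2\bigl(\sigma(E-1)-1\bigr)+\bigl(1+2\sigma(E'-E)\bigr).
\]
Since $\mathcal E$ is closed, the semialgebraic function $M\mapsto\sup\{\mu(E)\mid E\in\mathcal E,\ \norm{E}\le M\}$ is finite for large $M$. It therefore grows at most polynomially \cite[Section 2.6]{BCR}. So we can choose $\sigma$ with $\norm{\sigma}\le(2+\norm{E})^C$.

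Finally, write
\[
C\norm{\sigma}E^r-1=(C\norm{\sigma}-\sigma)E^r+\sigma\,(E^r-E+1)+\bigl(\sigma(E-1)-1\bigr).
\]
The first term lies in $\Sigma[\Psi_L]$ by S3, because $E^r$ is a square. The second does because $s^r-s+1$ is positive on $\R$, hence SOS. The third does by \eqref{eq:stengle}. All degrees are $O(r)$, and increasing the coefficient of $E^r$ only adds a square. \qed

\end{document}
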